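# Interval Observers in Time-Invariant Linear Coordinates: A Sharp Trade-off Between Order and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy continuous-time (CT) and discrete-time (DT) interval observers lose by propagating their bounds in fixed linear coordinates. We consider plants with $n$ states and one unknown input, together with a Luenberger observer whose error dynamics are stable, controllable and have real eigenvalues (nonnegative in DT). In the worst case, the best interval observer with $N\ge n$ such coordinates exceeds the Luenberger error gain by the factor $\exp(\Theta(n^2/N))$, up to a factor $O(N)$. Hence, for some plants every square transformation is exponentially conservative with every observer gain, and $\Theta(n^2/\log n)$ coordinates are necessary and sufficient for a polynomial worst-case loss. The upper bound is achieved by an explicit cascade of filters, which extends to several unknown inputs and, in CT, to well-damped complex eigenvalues. The lower bound is a limitation imposed by nonminimum-phase zeros. We derive it from a bound on the number of lightly damped eigenvalues of a Metzler matrix.

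## I. Introduction

Guaranteed state bounds are needed in monitoring, fault detection and safe control. Interval observers provide them by propagating upper and lower framers whose errors obey a positive system. Since positivity and stability often conflict in the given coordinates, the usual remedy is to change coordinates.

For linear systems, time-varying transformations always resolve this conflict under detectability [2]. Constant ones suffice when the error dynamics have real eigenvalues, and they can be computed from a Sylvester equation [3], [4]. Their existence in dimension three is studied in [5], higher-order positive representations are used in [6], and numerical designs are surveyed in [7]. For nonlinear systems, Khajenejad, Shoaib and Yong [1] obtain framers that are correct by construction from mixed-monotone decompositions, and they observe that a transformation can make their stability conditions feasible. Later work optimizes the gains in given coordinates [8]. To our knowledge, these results do not say how much is lost with the *best* coordinates and gain, or how many redundant coordinates remove the loss.

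Related questions arise in positive realization theory [10], where the order needed to write a filter as a difference of positive filters has been bounded [11]. Here we must also control the gains of the two parts, because their sum determines the interval width. The closest lower bounds we know concern a single eigenvalue of a Markov chain [12] and the variance of its absorption time [13].

In this paper, we answer both questions for one unknown input and controllable error dynamics with real eigenvalues (nonnegative in DT). With $N$ coordinates, the worst-case loss is $\exp(\Theta(n^2/N))$ up to a factor $O(N)$. We first give a closed-form design that achieves this rate. We then show that a Hurwitz Metzler matrix of size $N$ has only $O(\delta N)$ eigenvalues of damping ratio at most $\delta$ in any frequency octave. From this we deduce a matching lower bound, which is a state-space analogue of the Borwein–Erdélyi–Kós bound on multiple zeros of polynomials [14]. As a consequence, there are observable plants for which a Luenberger observer tolerates a fixed Lipschitz constant, while the conditions of [1] tolerate only an exponentially small one in any linear coordinates.

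The lower bounds concern framers propagated in constant linear coordinates. They do not apply to time-varying transformations, subdivision methods [9], or error envelopes computed separately around a point estimate.

## II. Preliminaries

*Notation.* Inequalities and absolute values are entrywise, $M^\oplus=\max(M,0)$, $M^\ominus=M^\oplus-M$, and $\mathbf 1$ is the all-ones vector. The spectral radius is $\rho(M)$. The matrix $M^{\rm m}$ has the diagonal of $M$ and the off-diagonal entries of $|M|$. Eigenvalues and zeros are counted with multiplicity. To treat both time domains together, we set:

- in CT, $h=0$, $x_t^+=\dot x_t$ and $M^\sharp=M^{\rm m}$, and *stable* means Hurwitz;
- in DT, $h=1$, $x_t^+=x_{t+1}$ and $M^\sharp=|M|$, and *stable* means Schur.

Further, $M^\uparrow=(M^\sharp+M)/2$ and $M^\downarrow=(M^\sharp-M)/2$. The transfer function of a triple $(M,b,c)$ is written $c((s+h)I-M)^{-1}b$. The closed stability region is then $\mathbb S=\{s:2\operatorname{Re}s+h|s|^2\le0\}$, and $\|G\|_\infty$ is the supremum of $|G|$ on its boundary.

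We use two standard results.

**Proposition 1** (Metzler Matrices [17]). *Let $X$ be Metzler.*

1. *$X$ is Hurwitz if and only if $Xp<0$ for some $p>0$. In that case, every Metzler $Y\le X$ is Hurwitz and $0\le -Y^{-1}\le -X^{-1}$.*
2. *If $X$ is Hurwitz and $B,R\ge0$, then $X+BR$ is Hurwitz if and only if $\rho(-RX^{-1}B)<1$.*

*Moreover, for any real $M$, $|e^{tM}|\le e^{tM^{\rm m}}$ for $t\ge0$, and $M^\sharp$ is stable if and only if $M^\sharp-hI$ is Hurwitz.*

**Proposition 2** (Dominated Ergodic Theorem [18]). *Every stationary sequence of nonnegative random variables $e_0,e_1,\dots$ satisfies*
$$\mathbb E\Big[\Big(\sup_{t\ge1}\frac{e_0+\dots+e_{t-1}}{t}\Big)^2\Big]\le4\,\mathbb E[e_0^2].$$

## III. Problem Formulation

***System Assumptions.*** Consider the CT or DT plant
$$x_t^+=Ax_t+Wv_t,\qquad y_t=Cx_t+Vv_t,\tag{1}$$
with state $x_t\in\mathbb R^n$. The unknown input $v_t=\phi(x_t,u_t)+w_t\in\mathbb R^q$ collects the nonlinearities and the noise.

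**Assumption 1.** The signals $u_t$ and $y_t$ are known, $x_0\in[\underline x_0,\overline x_0]$, and $|w_t|\le\overline w$. The mapping $\phi$ is known and satisfies $|\partial\phi/\partial x|\le\Delta$.

**Definition 1** (Representation and Width Gain). Real matrices $(M,B,L,T,R,D)$ with $M\in\mathbb R^{N\times N}$ form a *representation of order $N$* of (1) if, for every $x_0$ and every signal $v$, the solution of
$$z_t^+=Mz_t+Bv_t+Ly_t,\qquad z_0=Tx_0,\tag{2}$$
satisfies $x_t=Rz_t+Dy_t$. It is *admissible* if $M^\sharp$ is stable. Its *width gain* is then
$$\Gamma=|R|\,(hI-M^\sharp)^{-1}|B|\in\mathbb R^{n\times q}.$$

An observer gain $L_0$ followed by a square transformation $z=Tx$ is the case $M=T(A-L_0C)T^{-1}$, $R=T^{-1}$, $D=0$. Definition 1 also allows redundant coordinates, output injection in the enlarged space and direct use of the output.

Applying the embedding of [1] to a representation gives the framer system
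$$\begin{aligned}
\overline z^+&=M^\uparrow\overline z-M^\downarrow\underline z+B^\oplus\overline v-B^\ominus\underline v+Ly,&
\overline x&=R^\oplus\overline z-R^\ominus\underline z+Dy,\\
\underline z^+&=M^\uparrow\underline z-M^\downarrow\overline z+B^\oplus\underline v-B^\ominus\overline v+Ly,&
\underline x&=R^\oplus\underline z-R^\ominus\overline z+Dy.
\end{aligned}\tag{3}$$
Here $\overline v=\phi_d(\overline x,\underline x)+\overline w$ and $\underline v=\phi_d(\underline x,\overline x)-\overline w$, with $\phi_d(x_1,x_2)=\phi(x_1,u)+\Delta(x_1-x_2)$. The initial interval is the interval hull of $T[\underline x_0,\overline x_0]$.

**Proposition 3** (Role of the Width Gain). *Under Assumption 1, $\underline x_t\le x_t\le\overline x_t$ for all $t$. For an admissible representation:*

1. *If $\Delta=0$, then $\overline x_t-\underline x_t\to2\Gamma\overline w$.*
2. *If $\rho(3\Delta\Gamma)<1$, then $\overline x_t-\underline x_t$ is bounded, and it tends to zero exponentially when $\overline w=0$.*

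*Proof.* The function $\phi_d$ is nondecreasing in its first argument and nonincreasing in its second. Thus (3) is an embedding system for (2), and it is correct by [8, Proposition 4]. The width $\varepsilon=\overline z-\underline z$ satisfies $\overline x-\underline x=|R|\varepsilon$ and
$$\varepsilon^+\le(M^\sharp+3|B|\Delta|R|)\varepsilon+2|B|\overline w,$$
with equality if $\Delta=0$. Both claims follow by comparison and Proposition 1. ∎

So $\Gamma$ controls both the width under noise and the tolerated nonlinearity. Our benchmark is a Luenberger observer with gain $L_0$, whose error transfer matrix is
$$G(s)=((s+h)I-F)^{-1}E,\qquad F=A-L_0C,\quad E=W-L_0V.$$

**Assumption 2.** The eigenvalues of $F$ are $h-a_1,\dots,h-a_n$, with $a_j>0$ and $ha_j\le1$. That is, they are real and negative in CT and lie in $[0,1)$ in DT.

Every observable plant has such a gain, and triangularizing $F$ then gives an admissible representation of order $n$.

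**Problem 1.** *Determine how small $\Gamma$ can be made relative to $G$ with $N$ coordinates, and synthesize an interval observer that achieves this.*

## IV. Proposed Interval Observer

### A. Interval Observer Design

Fix an integer $\ell\ge1$ and put $K=\ell-1$. To each $a_j$ we attach $\ell$ rates: one *cancelling* rate $a_j$, and $K$ copies of a *waiting* rate $a_j'$ defined by
$$\frac1{a_j'}=h+\frac4{Ka_j}.$$
Sort all $m=n\ell$ rates as $d_1\ge\dots\ge d_m$. Note that $hd_k\le1$. Let
$$p_0(s)=1,\qquad p_k(s)=\prod_{i\le k}(1+s/d_i),\qquad F_0=F-hI.$$
For each column $E_j$ of $E$, we use the cascade
$$z_k^+=hz_k+d_k(z_{k-1}-z_k),\qquad k=1,\dots,m,\tag{4}$$
whose first stage is driven by $v_j$. We give $z_k$ the output column
$$R_k=p_{k-1}(F_0)E_j/d_k.\tag{5}$$
The $q$ cascades in parallel define $M$, $B$ and $R$. Such cascades are classical [15]. What matters here is the choice and ordering of the rates.

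If $(F,E)$ is not controllable, decompose $\mathbb R^n$ into $F$-cyclic subspaces and append one undriven cascade for each. It uses only the cancelling rates of that subspace, with a cyclic vector in place of $E_j$. This adds $n$ coordinates and does not affect $\Gamma$.

Finally, let $T$ be a right inverse of $R$, and set $L=TL_0$ and $D=0$.

### B. Observer Correctness

**Lemma 1** (Exact Representation). *Under Assumption 2, these matrices are well defined and form an admissible representation. Moreover, $\Gamma_{ij}=\sum_k|(R_k)_i|$, where the sum runs over the cascade driven by $v_j$.*

*Proof.* Within one cascade, column $k$ of $R(M-hI)$ equals
$$(p_k-p_{k-1})(F_0)E_j=F_0R_k.$$
For $k=m$, this uses $p_m(F_0)=0$, which holds by the Cayley–Hamilton theorem. The undriven cascades are treated in the same way. Also $d_1R_1=E_j$. Hence $RM=FR$ and $RB=E$.

The range of $R$ is therefore $F$-invariant. It contains the columns of $E$ and any appended cyclic vectors, so $R$ is onto and $T$ exists. Both $Rz$ and $x$ solve $x^+=Fx+Ev+L_0y$ from $x_0$, so they coincide.

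Finally, $M=M^\sharp$ is triangular and stable, and every state of (4) has unit static gain from $v_j$. This gives the formula for $\Gamma$. ∎

### C. Stability and Width

By Proposition 3 and Lemma 1, it remains to bound the coefficients (5).

**Lemma 2** (Coefficient Bound). *Under Assumption 2, let $H(s)=c(sI-F_0)^{-1}b$ for a row $c$ and a column $b$. Then, for $k=1,\dots,m$,*
$$|c\,p_{k-1}(F_0)b|/d_k\le\min\{3^n,e^{36n/\ell}\}\,\|H\|_\infty.$$

*Proof.* Put $d=d_k$, and call the rates $d_1,\dots,d_{k-1}$ *used*. Let $\mathcal C_d$ be the circle $|s+d|=d$. It lies in $\mathbb S$, and on it
$$-2\operatorname{Re}s=|s|^2/d,\qquad|s|\le2d,\qquad|a+s|^2=a^2+|s|^2(1-a/d)\quad(a>0).\tag{6}$$
The poles of $p_{k-1}H$ correspond to unused cancelling rates. These are at most $d$, so the poles lie inside $\mathcal C_d$. Since $c\,p_{k-1}(F_0)b$ is the sum of the residues of $p_{k-1}H$,
$$|c\,p_{k-1}(F_0)b|/d\le\max_{\mathcal C_d}|p_{k-1}H|.\tag{7}$$

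Define $\theta_a(s)=(a-(1-ha)s)/(a+s)$. Direct expansion gives
$$|a-(1-ha)s|^2-|a+s|^2=a(2-ha)(-2\operatorname{Re}s-h|s|^2).\tag{8}$$
Thus $|\theta_a|=1$ on the boundary of $\mathbb S$. The function $H/\prod_j\theta_{a_j}$ is bounded and analytic on $\mathbb S$, so the maximum principle yields $|H|\le\|H\|_\infty\prod_j|\theta_{a_j}|$ there.

Fix $a=a_j$ and put $\beta=a(1/d-h)\ge0$. Let $\omega_a=(1+s/a)\theta_a$ if this cancelling rate is used, and $\omega_a=\theta_a$ otherwise. We claim that on $\mathcal C_d$
$$|\omega_a|^2\le1+2\beta\min\{|s|^2/a^2,\,4\}\le9.\tag{9}$$
By (6), the right side of (8) is at most $2\beta|s|^2$. There are two cases.

- If the rate is unused, then $a\le d$ and $\beta\le1$. By (6), $|a+s|\ge\max\{a,|s|/2\}$, and (9) follows.
- If the rate is used, then $a\ge d$. By (6), $|a+s|\le a$, $|s|\le2a$ and $\beta|s|^2/a^2\le4d/a\le4$, and (9) follows again.

Each used waiting rate $a'\ge d$ contributes the factor
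$$|1+s/a'|^2=1-\frac{|s|^2}{a'}\Big(\frac1d-\frac1{a'}\Big)\le1.\tag{10}$$
Together with (7) and (9), this proves the bound $3^n$, which is at most $e^{36n/\ell}$ when $K\le8$.

Now let $K>8$. If $\beta<8/K$, then $|\omega_a|^2\le1+64/K$. If $\beta\ge8/K$, then
$$1/d-1/a'=(\beta-4/K)/a\ge\beta/(2a)>0,$$
so all $K$ copies of $a'$ are used. Since $1/a'\ge4/(Ka)$, the product of their factors (10) is at most $\exp(-2\beta|s|^2/a^2)$. By (9), this product times $|\omega_a|^2$ is at most one. Multiplying over $j$ gives
$$|p_{k-1}H|\le(1+64/K)^{n/2}\|H\|_\infty\le e^{36n/\ell}\|H\|_\infty.\qquad∎$$

Lemmas 1 and 2 immediately give the following theorem.

**Theorem 1** (Observer Synthesis). *Under Assumption 2, for every integer $\ell\ge1$ there is an admissible representation of order at most $qn\ell+n$ with*
$$\Gamma_{ij}\le n\ell\,\min\{3^n,e^{36n/\ell}\}\,\|G_{ij}\|_\infty\quad\text{for all }i,j.$$
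*If $(F,E)$ is controllable, the order is $qn\ell$.*

### D. Complex Eigenvalues

In CT, cancelling stages can be replaced by the feedback blocks of [16].

**Theorem 2** (Well-Damped Eigenvalues). *For each $\zeta\in(0,1]$ there is a constant $C_\zeta$ with the following property. Suppose (1) is a CT plant and all eigenvalues of $F$ satisfy $\operatorname{Re}\lambda\le-\zeta|\lambda|<0$. Then, for every integer $\ell\ge1$, there is an admissible representation of order at most $C_\zeta qn\ell$ with*
$$\Gamma_{ij}\le C_\zeta\,n\ell\,e^{C_\zeta n/\ell}\,\|G_{ij}\|_\infty.$$

*Proof.* All implied constants depend only on $\zeta$. A block with input $\nu$ and parameters $\alpha>0$, $0\le\sigma<1$ and $r$ is
$$\dot z_1=\alpha((1-\sigma)\nu+\sigma z_r-z_1),\qquad\dot z_i=\alpha(z_{i-1}-z_i),\quad i=2,\dots,r.$$
It is Metzler and Hurwitz, and all its states have unit static gain. Its transfer function to $z_r$ is $1/\chi$, where $\chi(s)=((1+s/\alpha)^r-\sigma)/(1-\sigma)$.

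Fix $r\ge3$ with $\pi/2-\pi/r>\arccos\zeta$. For each eigenvalue $\lambda=-|\lambda|e^{\pm\mathrm i\varphi}$, with $0\le\varphi\le\arccos\zeta$, use one cancelling block with
$$\alpha=|\lambda|\frac{\sin(\varphi+2\pi/r)}{\sin(2\pi/r)},\qquad\sigma=\Big(\frac{\sin\varphi}{\sin(\varphi+2\pi/r)}\Big)^r.$$
Then $1+\lambda/\alpha=\sigma^{1/r}e^{\mp2\pi\mathrm i/r}$, so $\chi(\lambda)=0$. Both $\alpha/|\lambda|$ and $1-\sigma$ lie between positive constants. Give this block the *level* $4|\lambda|/\zeta$. Add $K$ first-order waiting stages with rate and level $a'=4\ell|\lambda|/\zeta$, where $K$ is chosen below.

Cascade all blocks in order of nonincreasing level. Give the $i$th state of a block the output column
$$(I+F/\alpha)^{i-1}p(F)E_j/(\alpha(1-\sigma)),$$
where $p$ is the product of the polynomials $\chi$ of the preceding blocks. As in Lemma 1, $RM=FR$ and $RB=E$, and at most $rn$ undriven states make $R$ onto.

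Consider a block of level $d$. For $s\in\mathcal C_d$, the factor $\theta_\lambda=(s+\bar\lambda)/(s-\lambda)$ satisfies
$$|\theta_\lambda|^2=1+\frac{2|s|^2|\operatorname{Re}\lambda|}{d\,|s-\lambda|^2}.$$

- If the cancelling block of $\lambda$ does not precede it, then $d\ge4|\lambda|/\zeta$ and $\lambda$ lies inside $\mathcal C_d$. Either $|s|\ge2|\lambda|$ or $|\operatorname{Re}s|\le\zeta|\lambda|/2$, so $|s-\lambda|\ge\frac\zeta4\max\{|s|,|\lambda|\}$. Put $\omega_\lambda=\theta_\lambda$.
- If it precedes, then $|s|\le2d=O(|\lambda|)$. Now $\chi$ is a real polynomial in $s/|\lambda|$ with bounded coefficients, $\chi(0)=1$ and $\chi(\lambda)=0$. Hence, by (6), $|\chi|^2\le1+O(|s|^2/(d|\lambda|))$ and $|\chi|/|s-\lambda|=O(1/|\lambda|)$. Put $\omega_\lambda=\chi\theta_\lambda$.

In both cases, for a constant $C'$,
$$|\omega_\lambda|^2\le1+C'(|\lambda|/d)\min\{|s|^2/|\lambda|^2,1\}.$$
Take $K=\lceil8C'\ell/\zeta\rceil$. If $a'\ge2d$, all $K$ waiting stages precede the block, and by (10) they reduce this factor to at most one. Otherwise $|\omega_\lambda|^2\le1+C'/\ell$. The residue estimate (7) now bounds the $i$th entry of each output column by $O(e^{C'n/(2\ell)})\|G_{ij}\|_\infty$. Summing over the $n(K+r)$ states of a cascade completes the proof. ∎

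## V. Optimality of the Design

We now show that the exponent in Theorem 1 cannot be improved beyond a constant factor. A small width gain means that feedback of moderate size preserves admissibility. Nonminimum-phase zeros force such feedback to produce many lightly damped eigenvalues, and a Metzler matrix of small size cannot have that many.

### A. Eigenvalues of Metzler Matrices

**Lemma 3** (Lightly Damped Eigenvalues). *Let $X\in\mathbb R^{N\times N}$ be Metzler and Hurwitz, and let $\delta,\omega>0$. At most $C_0\delta N/\omega$ eigenvalues of $X$ satisfy*
$$\operatorname{Re}\lambda\ge-\delta,\qquad\omega\le\operatorname{Im}\lambda\le2\omega,$$
*where $C_0=6\cdot10^4$.*

*Proof.* By scaling, take $\omega=1$. The count is additive over irreducible diagonal blocks, so assume $X$ is irreducible. Subtracting its Perron eigenvalue and scaling by its Perron vector turns $X$ into a Markov generator $Q$. This moves the eigenvalues horizontally to the right. It therefore suffices to bound the number $k$ of eigenvalues $\lambda_1,\dots,\lambda_k$ of $Q$ in the stated region.

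Put $\tau=136\delta$. We show that $k\le384\tau N$. This is trivial if $\tau>1/4$, so assume $\tau\le1/4$.

*Step 1: The chain nearly rotates an orthonormal family.* Let $P=e^{\tau Q}$, let $\pi>0$ be its stationary distribution, and let $(X_t)$ be the stationary chain with transition matrix $P$. Then $P$ is a contraction on $L^2(\pi)$. Schur triangularization gives orthonormal functions $f_1,\dots,f_k$, the columns of a matrix $\Phi$, with
$$P\Phi=\Phi(\Lambda+U),\qquad\Lambda=\operatorname{diag}(\mu_j),\quad\mu_j=e^{\tau\lambda_j},$$
where $U$ is strictly upper triangular. The rows $\Phi_i$ satisfy $\sum_i\pi_i\|\Phi_i\|^2=k$.

Define the stationary sequence $e_t=\|\Phi_{X_{t+1}}-\Phi_{X_t}\Lambda\|$. Since $\langle Pf_j,f_j\rangle=\mu_j$, and since $\Lambda+U$ is a contraction,
$$\mathbb E[e_0^2]=\sum_j(1-|\mu_j|^2)\le\frac{\tau^2k}{68},\qquad\|U\|_F^2\le\sum_j(1-|\mu_j|^2)\le\frac{\tau^2k}{68}.\tag{11}$$

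Let $m=\lceil1/(2\tau)\rceil$, so that $1/2\le m\tau\le3/4$. Call a state *returning* if the chain started there comes back within $m$ steps with probability greater than $1/2$.

*Step 2: Returning states carry less than half the weight.* For $1\le t\le m$, the argument of $\mu_j^t$ lies in $[t\tau,3/2]$. Hence $|\mu_j^t-1|\ge\sin(t\tau)\ge t\tau/2$. If $X_t=X_0$, telescoping gives
$$\frac{t\tau}2\|\Phi_{X_0}\|\le\|\Phi_{X_t}-\Phi_{X_0}\Lambda^t\|\le e_0+\dots+e_{t-1}.$$
By Proposition 2 and (11),
$$\sum_{i\text{ returning}}\pi_i\|\Phi_i\|^2\le2\cdot\frac4{\tau^2}\cdot4\,\mathbb E[e_0^2]\le\frac{32k}{68}.\tag{12}$$

*Step 3: The other states.* Let $Z=(I-(1-\tau)P)^{-1}$, whose norm on $L^2(\pi)$ is at most $1/\tau$. Suppose $i$ is not returning, and let $T_i$ be its first return time. The renewal identity gives
$$Z_{ii}=\frac1{1-\mathbb E_i[(1-\tau)^{T_i}]}\le\frac2{1-e^{-1/2}}\le6.$$
Let $\eta$ be the unit vector $1_{\{i\}}/\sqrt{\pi_i}$, and put $g=Z^*\eta$. Then
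$$\tau\|g\|^2\le\operatorname{Re}\langle(I-(1-\tau)P^*)g,g\rangle=Z_{ii}.$$
Bessel's inequality therefore yields
$$\pi_i\|(Z\Phi)_i\|^2=\sum_j|\langle f_j,g\rangle|^2\le6/\tau.$$

Next, $\Phi=Z\Phi(I-(1-\tau)\Lambda)-(1-\tau)Z\Ph(U)$, where $Z\Ph(U)$ denotes $Z\Phi U$. We have $\|I-(1-\tau)\Lambda\|\le4\tau$, because $|\lambda_j|\le3$. Also $\sum_i\pi_i\|(Z\Phi U)_i\|^2\le\|U\|_F^2/\tau^2$. Hence, by (11),
$$\sum_{i\text{ not returning}}\pi_i\|\Phi_i\|^2\le2(4\tau)^2\,\frac{6N}\tau+\frac{2k}{68}.\tag{13}$$
Adding (12) and (13) gives $k\le192\tau N+k/2$, as required. ∎

For one eigenvalue, Lemma 3 recovers the Dmitriev–Dynkin bound [12] up to a constant.

The lemma also applies, with $2N$ in place of $N$, to any real $X$ such that $X^{\rm m}$ is Hurwitz. Indeed, the matrix
$$\frac12\begin{bmatrix}X^{\rm m}+X&X^{\rm m}-X\\X^{\rm m}-X&X^{\rm m}+X\end{bmatrix}\tag{14}$$
is Metzler, is Hurwitz by Proposition 1, and is similar to $\operatorname{diag}(X^{\rm m},X)$.

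### B. Limitation Due to Nonminimum-Phase Zeros

For points $s_1,\dots,s_k$ in the open right half-plane and $a>0$, define
$$\Theta(s)=\prod_{j=1}^k\frac{s-s_j}{s+\bar s_j},\qquad\kappa=\sum_{j=1}^k\frac{4a\operatorname{Re}s_j}{|a+s_j|^2}.\tag{15}$$
Each term of $\kappa$ is at most one, with equality when $s_j=a$. Let $c_0=1/(7680\,C_0)$.

**Lemma 4** (Cost of Zeros). *Let $H(s)=c(sI-X)^{-1}b$ be a real scalar system of order $N$ with $X^{\rm m}$ Hurwitz, and put $g=|c|(-X^{\rm m})^{-1}|b|$. If $s_1,\dots,s_k$ are zeros of $H$, then*
$$g\ge\tfrac13\,|(H/\Theta)(a)|\,\exp(c_0\kappa^2/N).$$

*Proof.* Rescale time so that $a=1$, and put $\gamma_0=|(H/\Theta)(1)|$. By Proposition 1, $|H|\le g$ on the closed right half-plane. We may assume $\gamma_0>0$ and $k\ge1$. Then $g>0$ and $\kappa\le k<N$. Define
$$f(z)=\frac1{2g}H\Big(\frac{1-z}{1+z}\Big).$$
Then $|f|\le1/2$ on the closed unit disc. Also $f$ vanishes at the points $z_j=(1-s_j)/(1+s_j)$, and $\kappa=\sum_j(1-|z_j|^2)$. If $k_0$ of the $z_j$ are zero, the leading Taylor coefficient of $f$ has order $k_0$ and modulus
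$$\frac{\gamma_0}{2g}\prod_{z_j\ne0}|z_j|.$$

*Step 1: Enlarge the disc.* For $0<\delta\le1/4$, let $\psi(\xi)=\xi\exp(\delta(1-\xi^2))$. On the unit disc, $\operatorname{Re}(\xi\psi'/\psi)\ge1-2\delta>0$, so $\psi$ is starlike and thus injective. Moreover,
$$|\xi|\le|\psi(\xi)|\le e^{2\delta}|\xi|.$$
By Rouché's theorem, each $z_j$ equals $\psi(\xi_j)$ for some $\xi_j$ in the disc, and $|\xi_j|\le|z_j|$. For $z_j\ne0$,
$$\log|z_j/\xi_j|=\delta\operatorname{Re}(1-\xi_j^2)\ge\delta(1-|z_j|^2).\tag{16}$$

*Step 2: Apply Jensen's formula.* Let $J_\theta=1-e^{\mathrm i\theta}/(f\circ\psi)$. As in Cartan's identity [21], the mean of $\log|1-e^{\mathrm i\theta}z|$ over $\theta$ is $\max\{0,\log|z|\}$. So we can fix $\theta$ such that the mean of $\log|J_\theta|$ over the unit circle is nonnegative.

Let $\nu$ be the number of zeros of $J_\theta$ in the open disc. At each of them $|\psi(\xi)|>1$, and therefore $\log(1/|\xi|)\le2\delta$. The points $\xi_j$ are poles of $J_\theta$. Its leading Laurent coefficient at zero has modulus at most
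$$\frac{3g}{\gamma_0}\,e^{-k_0\delta}\prod_{z_j\ne0}|z_j|^{-1},$$
where the case $k_0=0$ uses $|f(0)|\le1/2$. Jensen's formula and (16) now give
$$\delta\kappa\le\log(3g/\gamma_0)+2\delta\nu.\tag{17}$$
Any further poles of $J_\theta$ only strengthen this inequality.

*Step 3: Locate the zeros of $J_\theta$.* Let $\xi=re^{\mathrm i\alpha}$ be one of them, and write $\psi(\xi)=e^{t+\mathrm i\vartheta}$. Then
$$0<t=\log r+\delta(1-r^2)+2\delta r^2\sin^2\alpha\le2\delta\sin^2\alpha.$$
Since $\vartheta=\alpha-\delta r^2\sin2\alpha$, we have $|\sin\vartheta|\ge|\sin\alpha|/2$. Thus $0<t\le\min\{1/2,\,8\delta\sin^2\vartheta\}$.

The corresponding point of the $s$-plane is
$$s=\frac{1-\psi(\xi)}{1+\psi(\xi)}=-\frac{\sinh t+\mathrm i\sin\vartheta}{\cosh t+\cos\vartheta}.$$
The denominator lies between $\frac12\sin^2\vartheta$ and $2.2$. Hence $0<|\sin\vartheta|\le2.2\min\{|\operatorname{Im}s|,1/|\operatorname{Im}s|\}$. Using $\sinh t\le1.05t$, we obtain
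$$\operatorname{Im}s\ne0,\qquad|\operatorname{Re}s|\le20\delta\min\{|\operatorname{Im}s|^2,1\}.\tag{18}$$

*Step 4: Count them.* Put $\eta=e^{-\mathrm i\theta}/(2g)$. Because
$$\det(sI-X-\eta bc)=\det(sI-X)\,(1-\eta H(s)),$$
these $\nu$ points are eigenvalues of $X+\eta bc$, with multiplicity. They are therefore eigenvalues of the real matrix
$$Y=\begin{bmatrix}X+(\operatorname{Re}\eta)bc&-(\operatorname{Im}\eta)bc\\(\operatorname{Im}\eta)bc&X+(\operatorname{Re}\eta)bc\end{bmatrix}.$$
Since $\sqrt2|\eta|g<1$, Proposition 1 gives $p>0$ with $(X^{\rm m}+\sqrt2|\eta||b||c|)p<0$. The stacked vector $(p,p)$ shows that $Y^{\rm m}$ is Hurwitz. By (14), Lemma 3 applies with size $4N$.

Summing over the octaves $2^j\le\pm\operatorname{Im}s\le2^{j+1}$ and using (18) gives
$$\nu\le2\cdot4NC_0\cdot20\delta\sum_{j\in\mathbb Z}\min\{4\cdot2^j,2^{-j}\}=960\,C_0\delta N.$$
Insert this in (17) and choose $\delta=\kappa/(3840\,C_0N)\le1/4$. We obtain $\log(3g/\gamma_0)\ge c_0\kappa^2/N$. ∎

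Output injection cannot remove zeros that a state shares with the measurements. This gives a limitation that does not require Assumption 2 or a stable plant.

**Theorem 3** (Width Limitation). *Let $G^x$ and $G^y$ be the transfer functions of the CT or DT plant (1) from $v_j$ to $x_i$ and to $y$, respectively. With $\Theta$ and $\kappa$ as in (15), suppose that $G^x/\Theta$ and $G^y/\Theta$ have no poles at $s_1,\dots,s_k,a$, and that $(G^y/\Theta)(a)=0$. Then every admissible representation of order $N$ satisfies*
$$\Gamma_{ij}\ge\tfrac13\,|(G^x/\Theta)(a)|\,\exp(c_0\kappa^2/N).$$

*Proof.* Let $X=M-hI$, let $c$ and $D_i$ be the $i$th rows of $R$ and $D$, and let $b$ be the $j$th column of $B$. Since $X^{\rm m}\le M^\sharp-hI$, Proposition 1 shows that $X^{\rm m}$ is Hurwitz and that $|c|(-X^{\rm m})^{-1}|b|\le\Gamma_{ij}$. Definition 1 with $x_0=0$ gives
$$H(s):=c(sI-X)^{-1}b=G^x(s)-\big(c(sI-X)^{-1}L+D_i\big)G^y(s).$$
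The factor multiplying $G^y$ is analytic in the right half-plane. Hence $H$ has the zeros $s_1,\dots,s_k$, and $(H/\Theta)(a)=(G^x/\Theta)(a)$. Lemma 4 applies. ∎

### C. The Order–Width Trade-off

For either time domain, define the worst-case loss
$$\mathcal P(n,N)=\sup\ \inf\ \frac{\max_i\Gamma_i}{\max_i\|G_i\|_\infty}.$$
The supremum is over plants with $n$ states and $q=1$, and over gains $L_0$ satisfying Assumption 2 with $(F,E)$ controllable. The infimum is over all admissible representations of order at most $N$, which need not use the gain $L_0$.

**Theorem 4** (Sharp Trade-off). *In both CT and DT, for all $N\ge n\ge3$,*
$$\frac1{17}\exp\Big(\frac{c_0(n-2)^2}N\Big)\le\mathcal P(n,N)\le N\exp\Big(\frac{72n^2}N\Big).$$
*The lower bound holds for a stable, observable plant with one noise-free output.*

*Proof.* For the upper bound, apply Theorem 1 with $\ell=\lfloor N/n\rfloor\ge N/(2n)$.

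For the lower bound, let $a=1$ in CT and $a=1/n$ in DT. Consider the Laguerre network
$$x_i^+=hx_i+a\Big(v-x_i-2\sum_{j<i}x_j\Big),\quad i=1,\dots,n,\qquad y=x_n.\tag{19}$$
All its eigenvalues equal $h-a$. By induction, its transfer functions are
$$G_i(s)=\frac a{s+a}\Big(\frac{s-a}{s+a}\Big)^{i-1}.$$
Since $G_n$ has degree $n$, the plant is controllable and observable. Take $L_0=0$.

In CT, $\|G_i\|_\infty=1$. In DT, on the boundary of $\mathbb S$ we have $|s\pm a|^2=a^2+(1\mp a)|s|^2$. Therefore
$$\|G_i\|_\infty\le\Big(\frac{n+1}{n-1}\Big)^{(n-1)/2}\le e.$$

Now apply Theorem 3 to $x_{n-1}$, with $s_1=\dots=s_{n-2}=a$. Here $\kappa=n-2$, $(G^x/\Theta)(a)=1/2$ and $(G^y/\Theta)(a)=0$. Every admissible representation of order at most $N$ thus has
$$\Gamma_{n-1}\ge\tfrac16\exp\big(c_0(n-2)^2/N\big).\tag{20}$$
Since $6e<17$, the claim follows. ∎

In particular, $\log\mathcal P(n,N)$ is of exact order $n^2/N$ for $n\le N\le n^2/\log n$, as $n\to\infty$. Since $\mathcal P$ is nonincreasing in $N$, it is polynomially bounded in $n$ if and only if $N=\Omega(n^2/\log n)$.

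The peak-to-peak gain of $G_i$ lies between $\|G_i\|_\infty$ and $(2n+1)\|G_i\|_\infty$ [19], [20]. So comparing with the worst-case Luenberger error instead changes $\mathcal P$ by at most the factor $2n+1$.

## VI. Illustrative Examples

### A. CT System Example

Consider (19) with $v=\gamma\sin(x_{n-1}+u)$. By the small-gain theorem, a copy of the plant is an exponentially convergent observer for all $0\le\gamma<1$ and all $n$. By Theorem 1 and Proposition 3, the proposed interval observer of order $N=n\ell$ converges whenever
$$\gamma<e^{-36n^2/N}/(3N).\tag{21}$$

Conversely, take any representation of order $N$, and let $c$ be row $n-1$ of $R$. Consider a stability test based on one comparison matrix that dominates $(M+\theta Bc)^\sharp$ for all $|\theta|\le\gamma$. That matrix dominates $M^\sharp+\gamma|B||c|$. By Proposition 1 and (20), it can be stable only if
$$\gamma<6\,e^{-c_0(n-2)^2/N}.\tag{22}$$
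The comparison matrix behind [1, Theorem 2] is of this kind, because its remainder term $\overline F_\phi$ dominates the width of the Jacobian interval. So (22), with $N=n$, holds for that design with every gain and every linear transformation.

The constant $c_0$ is very small, and we have not optimized it. For square transformations with zero gain, a direct argument gives a much larger rate. Let $g=\max_i\Gamma_i$, $r=3/2$ and $\beta=2/(r^n-1)$, and suppose that $\beta ng<1$.

Then $X=M-\beta B\mathbf 1^\top R$ has $X^{\rm m}$ Hurwitz. After a diagonal similarity, $X$ is row diagonally dominant. Comparing its eigenvalues with the trace norm of its skew part gives
$$\sum_j|\operatorname{Im}\lambda_j|\le\tfrac12\|X-X^\top\|_*\le\sum_{i\ne j}|X_{ij}|\le-\sum_j\operatorname{Re}\lambda_j.\tag{23}$$
Since $2\sum_iG_i=1-\big(\frac{s-1}{s+1}\big)^n$, the eigenvalues of $X$ are
$$\lambda_j=\frac{1+re^{2\pi\mathrm ij/n}}{1-re^{2\pi\mathrm ij/n}},\qquad j=1,\dots,n.$$
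After division by $n$, the left side of (23) tends to $\frac2\pi\log5>1$, while the right side tends to $1$. This is a contradiction for large $n$. Hence, for all large $n$, every admissible square transformation with zero gain has
$$g\ge(1.5^n-1)/(2n).$$

### B. DT System Example

The DT version of (19) is the Euler discretization of the CT plant with step $1/n$. With the same nonlinearity, a copy of the plant converges for all $0\le\gamma<1/e$. The limitation (22) is unchanged, and (21) holds after dividing its right side by $e$. In both time domains, the largest Lipschitz constant that such comparison tests can certify for this example is exponentially small with $n$ coordinates, and it is $\Omega(n^{-2})$ with $n^2$ coordinates.

## VII. Conclusion

We determined the worst-case cost of propagating interval bounds in time-invariant linear coordinates. For one unknown input and controllable error dynamics with real eigenvalues (nonnegative in DT), $N$ coordinates lose the factor $\exp(\Theta(n^2/N))$ relative to a Luenberger observer, up to a factor $O(N)$. No joint search over gains and square transformations can therefore avoid an exponential worst-case loss, whereas an explicit redundant cascade does. For several unknown inputs, our design uses one cascade per input, and we have not shown that this dependence on $q$ is necessary. The optimal constants and the corresponding trade-off for time-varying transformations also remain open.
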